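# How few samples make a satisficing strategy competitive?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A satisficing search performs some of $n$ independent experiments, at a cost, until their results are conclusive. Greiner and Orponen showed how to learn a good search strategy by estimating the success probabilities so accurately that every strategy can be priced correctly. We ask whether a competitive strategy can be learned from fewer samples than there are experiments. For structures with no precedence constraints, arbitrary additive costs, and probabilities bounded away from 0 and 1, it can. For every fixed ratio $r>1$, the number of samples needed to come within a factor $r$ of the optimal expected cost is $\tilde\Theta(n^{2/3})$. Progress then nearly stops: for every $\alpha$ between $2/3$ and $1$, the best ratio attainable from $n^\alpha$ samples is $1+\Theta(1/\log n)$. If experiments share set-up costs, every fixed ratio requires $\Omega(n)$ samples.

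## 1. Introduction

A laboratory classifies each specimen by running some of $n$ available tests. The tests differ widely in price, and work on a specimen stops once the results settle the matter. The manager has complete results for a few earlier specimens. She wants a procedure whose average bill is within, say, ten per cent of the best possible. Can she find one if she has far fewer records than tests?

The PAO algorithm of Greiner and Orponen [5] would estimate each test's success probability and then optimize against the estimates. Its analysis, like the sharper one in [6], shows that the estimates give nearly the right expected cost to every strategy. This takes a number of samples at least linear in $n$. The resulting error is also measured against the worst-case cost, which can be vastly larger than the optimal expected cost.

The manager has a resource that these analyses do not use. She can run a few extra tests on the *current* specimen, and then plan in the light of their results. We show that if no test is nearly deterministic, this reduces the number of records she needs to about $n^{2/3}$, whatever the prices and the classification rule. The exponent is exact, and it is the same for a ten per cent excess as for a thousandfold one. The dependence on accuracy is unusual: a relative excess of $\varepsilon$ multiplies the requirement by $e^{\Theta(1/\varepsilon)}$, until it becomes nearly linear in $n$.

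Section 2 defines the structures and the learning task. Section 3 states the results and describes the algorithm and the hard instances. Section 4 relates them to earlier work. All proofs are in Appendix A.

## 2. Framework

### 2.1. Flat decision structures

A decision structure [5] consists of experiments, a precedence relation, a result function and a cost function. We use the following subclass.

**Definition 1** (*Flat structures*). A decision structure with experiments $e_1,\dots,e_n$ is *flat* if:

- any experiment not yet performed may be performed next;
- performing $e_i$ costs a fixed amount $c_i>0$;
- whether the search is over depends only on the set of results obtained. We call such sets *conclusive*. Supersets of conclusive sets are conclusive, every set of $n$ results is conclusive, and the empty set is not.

The standard example is the evaluation of a nonconstant Boolean function [2], where a set of results is conclusive if it determines the function's value.

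A *strategy* $\Theta$ is a decision tree that performs experiments until their results are conclusive. Write $x_i=1$ if $e_i$ succeeds and $x_i=0$ otherwise. The $x_i$ are independent, with means $p_i$. Let $C_p(\Theta)$ be the expected cost of $\Theta$, and let $V_p=\min_\Theta C_p(\Theta)$.

### 2.2. Competitive learning

Fix $\gamma\in(0,1/4]$, and call $p$ *balanced* if $\gamma\le p_i\le1-\gamma$ for all $i$. A *learner* receives the structure and some independent samples of the complete vector $x$. It may use randomness, and it returns a strategy.

**Definition 2** (*Sample complexity*). $M(n,r)$ is the least number of samples with which, for every flat structure with at most $n$ experiments, some learner achieves
$$\Pr[\,C_p(\Theta)\le rV_p\,]\ge 2/3\quad\text{for every balanced }p.$$

Nothing is assumed about the costs. Even for balanced $p$, most of $V_p$ may come from events of exponentially small probability.

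## 3. Learning from fewer samples than experiments

### 3.1. Sample complexity

**Theorem 3.** *There are constants $a_1,a_2>0$, depending only on $\gamma$, such that the following hold for all $n\ge2$.*

*(a) For $r\ge2$,*
$$\left\lfloor a_1n^{2/3}/r^{7}\right\rfloor\le M(n,r)\le a_2\left\lceil (n\ln n/r)^{2/3}\right\rceil .$$

*(b) For $0<\varepsilon\le1$,*
$$\left\lfloor a_1\min\{n^{2/3}e^{a_1/\varepsilon},\ n/\ln n\}\right\rfloor\le M(n,1+\varepsilon)\le (n\ln n)^{2/3}e^{a_2/\varepsilon}.$$

Thus the best ratio attainable from $n^\alpha$ samples is polynomially large for fixed $\alpha<2/3$, and is $1+\Theta(1/\log n)$ for fixed $\alpha\in(2/3,1)$.

### 3.2. The SPOT algorithm

The algorithm works in phases with increasing budgets. Within a phase, only a few expensive experiments can be performed, so ordinary estimates are adequate for them. Cheap experiments can be performed in large numbers, and their estimation errors can accumulate. For these we use forecasts that are exactly calibrated.

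**Lemma 4.** *Suppose we are given $N$ trials of an experiment with unknown success probability $p\in(0,1)$. From these we can draw a pair $(Q^0,Q^1)\in[0,1]^2$ such that, if $X$ is a further independent trial and $Q=Q^X$, then*
$$\Pr[X=1\mid Q]=Q\qquad\text{and}\qquad\Pr[Q^0\ne Q^1]\le\frac1{\sqrt{Np(1-p)}}.$$

The forecast $Q$ depends on the outcome it predicts. However, we need to look at that outcome only when $Q^0\ne Q^1$. We call such a look a *spot check*.

For a budget $t$, define the nondecreasing function
$$\varphi_t(T)=\min(T,t)+t\,\mathbf 1[T>t].$$
It charges $2t$ for any run that cannot finish within the budget.

> **Algorithm SPOT** (parameter $\Lambda\ge2$; uses $2N$ samples)
>
> *Learning.*
> 1. Compute the success frequencies $\hat p_i$ in the first $N$ samples.
> 2. From the other $N$ samples, draw a pair $(Q_i^0,Q_i^1)$ for each $e_i$ independently, as in Lemma 4.
> 3. Draw $U$ uniformly from $[0,1]$. Put $t_j=\Lambda^{j-U}\min_i c_i$ and $k=N/(32\Lambda^4\ln 20n)$.
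>
> *The strategy returned.* Start with an empty *record* of results. For $j=0,1,\dots$, until the record is conclusive:
>
> 4. Call $e_i$ *cheap* if $c_i\le t_j/k$. Spot-check each newly cheap $e_i$ with $Q_i^0\ne Q_i^1$. Do not enter these results in the record.
> 5. Put $q_i=Q_i^{x_i}$ for cheap experiments, and $q_i=\hat p_i$ for the others.
> 6. Among all strategies continuing from the record, choose one minimizing the expectation under $q$ of $\varphi_{t_j}(\text{additional cost})$. Break ties by a fixed rule.
> 7. Follow it, entering its results in the record, until it finishes or its next experiment would take its cost above $t_j$.

Steps 6 and 7 price every unrecorded experiment at $c_i$, even if it has been spot-checked. In actual execution, stored results are reused and the search stops as soon as the known results are conclusive. This can only lower the cost.

Step 6 plays the role of the optimizing function in [5], for a budgeted version of the structure. It can be done by exhaustive search, and we make no claim about running time.

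**Lemma 5.** *Let $p$ be balanced. With probability at least $9/10$ over $\hat p$, the strategy $\Theta$ returned by SPOT satisfies*
$$\mathbb E[C_p(\Theta)\mid\hat p]\le V_p\left(1+\frac1{\ln\Lambda}\right)\left(1+\frac2\Lambda\right)\left(1+\frac{64\Lambda^5\,n\ln 20n}{N^{3/2}\sqrt{\gamma(1-\gamma)}}\right).$$

To see where $2/3$ comes from, ignore $\Lambda$ and the logarithms. Estimates from $N$ samples can be trusted over a run of about $N$ experiments, so "cheap" should mean costing at most $t/N$. A fraction $N^{-1/2}$ of the cheap experiments is spot-checked, at total cost at most $tn/N^{3/2}$. This is affordable once $N$ exceeds $n^{2/3}$.

### 3.3. Structures that force a commitment

The hard instances make a strategy pay to commit to a guess $\sigma$ about the probabilities. Only then does it learn which part of the guess will be audited. To obtain the factor $e^{\Omega(1/\varepsilon)}$, we put the audit at the end of a chain of $K$ increasingly rare and expensive levels.

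The parameters are an integer $K\ge0$ and powers of two $D\ge1$, $B=2^d\ge1$ and $\eta\le1/4$. Put
$$\lambda=256D,\quad m=(\lambda/\eta)^2,\quad h=\lambda B/\eta,\quad a=128D,\quad \ell=a^2Bm.$$

For each $\sigma\in\{\pm1\}^{Bm}$, fix a word $w_\sigma\in\{1,\dots,a\}^\ell$, so that distinct words agree in at most $\ell/(64D)$ positions. Such words exist: by Hoeffding's inequality, two random words violate the condition with probability at most $e^{-2Bm}$, and there are fewer than $4^{Bm}$ pairs.

**Definition 6** (*Audit structures*). The experiments are as follows.

- There are $B$ *blocks* of $m$ experiments. Each of these experiments costs $4^K/m$.
- Each level $j=0,\dots,K$ has an $\ell\times a$ array of experiments, each costing $4^j/\ell$. The level-$j$ *key* of $\sigma$ consists of the $\ell$ entries $(i,w_\sigma(i))$.
- Each level $j<K$ has two experiments called *coins*, each costing $4^j$.
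- There is one *penalty* experiment, costing $4^KD$.

The block experiments have success probabilities $\frac12+\eta s_i$, for an unknown $s\in\{\pm1\}^{Bm}$. All other probabilities are $\frac12$.

Each key determines a *challenge*. For $j<K$, this is the parity of the key's number of successes, and it names one of the two level-$j$ coins. At level $K$, label the rows by vectors of $\mathbb F_2^d$, using each vector equally often. The challenge is the sum of the labels of the rows in which the key succeeds, and it names a block. We say that $\sigma$ *passes* if
$$\sum_{i\text{ in the named block}}\sigma_i\left(x_i-\tfrac12\right)\ge \eta m/2 .$$

A set of results is conclusive if it contains a *witness*. For some $\sigma$ and some $J\le K$, a witness consists of:

- the keys of $\sigma$ at all levels up to and including $J$;
- both coins at every level below $J$, all failed;
- if $J<K$: a successful level-$J$ coin, and the level-$J$ coin named by the challenge of $\sigma$ (these may coincide);
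- if $J=K$: the block named by the challenge of $\sigma$, and also the penalty unless $\sigma$ passes.

This structure is flat, its probabilities are balanced, and it has at most $2(K+1)a^3Bm$ experiments.

Call a key *open* once a quarter of its experiments have been performed. Keys that open simultaneously are ordered by a fixed rule. Up to and including the moment a key opens, its challenge is uniformly distributed given the results seen. For parities this is clear. At level $K$ it holds because a proper subspace of $\mathbb F_2^d$ contains at most half of the row labels, so the labels of the unperformed rows span the space.

**Lemma 7.** *Let $s$ be uniformly random. Suppose a procedure sees $N\le(8\lambda\eta)^{-2}$ samples and then performs experiments adaptively on a fresh instance. It may stop and name one $\sigma$, provided it has performed at most $h$ block experiments and at most a quarter of the level-$K$ key of $\sigma$. Then the probability that it names a $\sigma$ that passes is at most $3/\lambda$.*

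*In contrast, for every $s$, the vector $s$ itself passes with probability at least $1-\lambda^{-2}$.*

With $K=0$, this gives the lower bound in Theorem 3(a). With $K\ge1$, we choose $B$ so that spot checks are very cheap compared with the audit. A strategy would like to postpone them until the audit looks likely. The next lemma shows that it cannot do so for free, because postponing or changing its commitment at any level has a constant expected cost.

**Lemma 8.** *Let $K\ge1$, $D=1$ and $B=\lambda/(4^K\eta)\ge1$. For every $s$,*
$$V_p\le \tfrac52K+2+\lambda^{-2}.$$
*If $s$ is uniformly random and $\Theta$ is learned from at most $(8\lambda\eta)^{-2}$ samples, then with probability at least $9/10$,*
$$C_p(\Theta)\ge\tfrac52K+2+\tfrac1{64}.$$

### 3.4. Narrower and wider classes

Audit structures use the general result functions of [5]. The exponent $2/3$ does not depend on this freedom. It does depend on additive costs. In the trees of [5], several experiments can share an arc that is paid for only once, and this kind of cost rules out sublinear learning for general result functions.

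**Theorem 9.** *Fix $r>1$.*

*(a) For evaluating Boolean functions of $n$ variables under balanced probabilities, ratio $r$ requires $\Omega((n/\log n)^{2/3})$ samples.*

*(b) Extend flat structures by allowing disjoint groups of experiments, each with a set-up charge paid on first use. Then ratio $r$ requires $\Omega(n)$ samples, even under balanced probabilities.*

## 4. Conclusion

The closest earlier results bound additive error in terms of a worst-case cost $C$. Greiner and Orponen [5] obtain excess $\varepsilon C$ from $\tilde O(n^2/\varepsilon^2)$ samples. Guo, Huang, Tang and Zhang [6] give $O(n/\varepsilon^2)$ for every bounded objective on independent bits, and show that this is tight in that generality. For learning while doing over $T$ rounds, Harada, Kawase and Sumita [8] obtain regret $\tilde O(C\sqrt{nT})$ for Boolean function evaluation. Gupta, Nagarajan, Tan and Zhuo [7] obtain the same rate for $k$-of-$n$ testing, and prove a matching lower bound for disjunctions with unrestricted probabilities. Under the balance assumption, Theorem 3 gives a guarantee relative to the optimum from polynomially fewer samples than these bounds require.

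Several ingredients are borrowed. A pair of forecasts, of which the one indexed by the true outcome is calibrated, is the idea behind Venn predictors (see Vovk and Petej [9]). Lemma 4 is a randomized version in which the two forecasts usually agree. Geometric budgets with a random offset are standard in search and latency problems [1,4]. Deriving a challenge from a commitment follows Fiat and Shamir [3].

Three gaps remain. For fixed $r$, the bounds in Theorem 3 differ by a factor $(\log n)^{2/3}$. For growing $r$, they have different powers of $r$. Finally, the hard instances use unequal costs and are not and-or trees, so either restriction might lower the exponent.

## Appendix A. Proofs

We write KL for relative entropy and TV for total variation distance. We use Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$, and the inequality $\mathrm{TV}^2\le1-(\int\sqrt{fg})^2$ for densities $f,g$.

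**Proof of Lemma 4.** Suppose the trials contain $y$ successes and $z=N-y$ failures. Draw
$$Q^1\sim\mathrm{Beta}(y+2,z),\qquad Q^0\sim\mathrm{Beta}(y,z+2)$$
from a maximal coupling. Here $\mathrm{Beta}(\cdot,0)$ is the point mass at 1, and $\mathrm{Beta}(0,\cdot)$ is the point mass at 0.

If $y+X$ is $0$ or $N+1$, then $Q=X$. For $1\le j\le N$, put
$$g_j(q)=(N+1)\binom N{j-1}\binom Nj p^j(1-p)^{N+1-j}q^{j-1}(1-q)^{N-j}.$$
Multiplying the binomial and beta densities shows that $(y+X=j,\ X=1,\ Q=q)$ has density $q\,g_j(q)$, while $(y+X=j,\ X=0,\ Q=q)$ has density $(1-q)g_j(q)$. Hence $\Pr[X=1\mid Q]=Q$.

For $y,z\ge1$, the two beta densities $f,g$ satisfy
$$\Big(\int\sqrt{fg}\Big)^2=\frac{(y!\,z!)^2}{(y+1)!\,(z-1)!\,(y-1)!\,(z+1)!}=\frac{yz}{(y+1)(z+1)}.$$
So $\mathrm{TV}^2\le (N+1)/((y+1)(z+1))$, and this bound is trivially true when $yz=0$. Its expectation is
$$\frac1{(N+2)p(1-p)}\sum_{y=0}^N\binom{N+2}{y+1}p^{y+1}(1-p)^{z+1}\le\frac1{Np(1-p)}.$$
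Jensen's inequality completes the proof. □

**Proof of Lemma 5.** The Chernoff bound gives $\Pr[\mathrm{KL}(\hat p_i\|p_i)>v]\le2e^{-Nv}$. So with probability at least $9/10$,
$$\mathrm{KL}(\hat p_i\|p_i)\le(\ln 20n)/N\quad\text{for all }i.\tag{A.1}$$
Fix such a $\hat p$, and for now fix $U$. We analyse the run that continues until the record is conclusive. It ends at the latest in the first phase with $t_j\ge\sum_ic_i$.

Write $Q_i=Q_i^{x_i}$. Let $A_j$ be the event that phase $j$ is reached. On $A_j$, let $T_j$ be the cost that the continuation chosen in that phase would incur if followed to its end. Thus $A_{j+1}=A_j\cap\{T_j>t_j\}$. Let $T^*$ be the cost on $x$ of a fixed optimal strategy for $p$, run from the beginning.

*The conditional law.* Let $H_j$ consist of the record at the start of phase $j$ and the values $Q_i$ of all experiments that are cheap in that phase. Given these values, the earlier phases choose their recorded experiments deterministically from the results already recorded. So reaching phase $j$ with a particular attainable record is just the event that $x$ agrees with that record.

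The pairs $(x_i,Q_i)$ are independent across $i$. By Lemma 4, given $A_j$ and $H_j$, the unrecorded $x_i$ are therefore independent, with mean $Q_i$ if $e_i$ is cheap and mean $p_i$ otherwise.

*One phase.* Take any continuation and cut it off at budget $t_j$. It then performs fewer than $k$ experiments that are not cheap. Compare the law of its results under $q$ with their true conditional law. By (A.1), the chain rule and Pinsker's inequality,
$$\mathrm{TV}\le\sqrt{\frac{k\ln20n}{2N}}=\frac1{8\Lambda^2}.$$
The cut-off run determines the value of $\varphi_{t_j}$, which lies in $[0,2t_j]$. So step 6 evaluates every continuation with error at most $t_j/(4\Lambda^2)$.

One candidate is the optimal strategy with recorded experiments skipped, and its additional cost is at most $T^*$. Hence, on $A_j$,
$$\mathbb E[\varphi_{t_j}(T_j)\mid H_j]\le\mathbb E[\varphi_{t_j}(T^*)\mid H_j]+\frac{t_j}{2\Lambda^2}.\tag{A.2}$$

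*Summing the phases.* Charge phase $j$ the amount $\chi_j=\min(T_j,t_j)\mathbf 1_{A_j}$, which covers the cost of step 7. Pointwise,
$$\varphi_{t_j}(T_j)\mathbf 1_{A_j}=\chi_j+t_j\mathbf 1_{A_{j+1}},$$
$$\varphi_{t_j}(T^*)\mathbf 1_{A_j}\le T^*\mathbf 1_{A_j\setminus A_{j+1}}+t_j\mathbf 1_{A_{j+1}}+t_j\mathbf 1[T^*>t_j].$$
Define
$$L=\sum_j\mathbb E\chi_j,\qquad S=\sum_jt_j\Pr[A_j],\qquad Z=\sum_jt_j\Pr[T^*>t_j].$$
Integrate (A.2) over $A_j$ and sum over $j$. The terms $t_j\mathbf 1_{A_{j+1}}$ cancel, and the events $A_j\setminus A_{j+1}$ are disjoint. This gives
$$L\le V_p+Z+\frac{S}{2\Lambda^2}.$$

On $A_{j+1}$ we have $t_{j+1}=\Lambda\chi_j$. Also $t_0\le\min_ic_i\le L$, since at least one experiment is recorded. Thus $S\le t_0+\Lambda L\le2\Lambda L$, and therefore
$$L\le\frac{V_p+Z}{1-1/\Lambda}\le(V_p+Z)\left(1+\frac2\Lambda\right).\tag{A.3}$$

*Spot checks.* The event $A_j$ depends only on $x$ and on the $Q_i$ of experiments that were cheap before phase $j$. So it is independent of the pairs $(Q_i^0,Q_i^1)$ of the newly cheap experiments. There are at most $n$ of these, and each costs at most $t_j/k$. With $\beta=(N\gamma(1-\gamma))^{-1/2}$, the expected cost of all spot checks is at most
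$$\frac{n\beta}kS\le\frac{64\Lambda^5n\beta\ln20n}{N}\,L.\tag{A.4}$$

*The offset.* Substituting $t=t_j$ in each summand of $Z$ gives
$$\mathbb E_UZ\le\frac1{\ln\Lambda}\int_0^\infty\Pr[T^*>t]\,dt=\frac{V_p}{\ln\Lambda}.$$
The expected total cost is at most $L$ plus the quantity in (A.4). Applying (A.3) and averaging over $U$ proves the lemma. □

**Proof of Lemma 7.** Given the samples, the $s_i$ are independent. Let $\mu_i$ be their conditional means. The block outcomes on the fresh instance are then independent, with means $\frac12+\eta\mu_i$.

The quantity $\mathbb E|\mu_i|$ equals the total variation distance between $N$ trials with success probability $\frac12+\eta$ and $N$ trials with success probability $\frac12-\eta$. The relative entropy per trial is at most $4\eta^2/(\frac14-\eta^2)\le64\eta^2/3$. Hence $\mathbb E|\mu_i|\le4\eta\sqrt N$.

Condition on the samples and on the history at the moment $\sigma$ is named. The challenged block is uniform and independent of the block outcomes. Split the sum that defines passing into three parts:

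- The performed experiments contribute at most $h/(2B)$ in expected absolute value.
- The means of the other experiments contribute at most $\eta m\bar\mu$ in expected absolute value, where $\bar\mu$ is the average of all the $|\mu_i|$.
- Their centred outcomes have total variance at most $m/4$, so they contribute at most $\sqrt m/2$ in expected absolute value.

Apply Markov's inequality at the threshold $\eta m/2$, and average. The probability of naming a passing $\sigma$ is at most
$$\frac h{\eta Bm}+8\eta\sqrt N+\frac1{\eta\sqrt m}\le\frac3\lambda.$$

For $\sigma=s$, the sum has mean $\eta m$ and variance at most $m/4$, whichever block is named. By Chebyshev's inequality, $s$ fails to pass with probability at most $1/(\eta^2m)=\lambda^{-2}$. □

**Proof of Lemma 8.** Here $h=m/4^K$, so $h$ block experiments cost 1 in total.

Fix $s$ and a strategy. Let $\omega$ list the outcomes of all experiments other than coins. Let $u_{j,1}$ and $u_{j,2}$ be the outcomes of the first and second level-$j$ coins that the strategy performs. We may draw $u$ in advance, as fair bits independent of each other and of $\omega$.

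Let $J$ be the first level at which $u$ contains a success, with $J=K$ if there is none. Every witness the run can find has this value of $J$. Fix one witness at the end of the run. The *base cost* is the cost of:

- the witness's keys;
- the coins below level $J$;
- the level-$J$ coins up to the first success if $J<K$, or the witness's block if $J=K$.

The base cost depends only on $u$. Since $\Pr[J\ge j]=4^{-j}$, its mean is $K(1+\frac32)+2$. Call all remaining cost *waste*. The bound on agreements between words gives the following fact.

($*$) If the level-$j$ key of $\sigma$ is open and the witness uses $\sigma'\ne\sigma$, the waste is at least $4^j/8$.

*Upper bound on $V_p$.* Go through the levels in order. At each one, perform the key of $s$, then the challenged coin, and then the other coin if necessary. At level $K$, perform the key and the challenged block, and pay the penalty if necessary. Only the penalty is wasted, and its expected cost is at most $\lambda^{-2}$ by Lemma 7.

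*Faults.* Return to an arbitrary strategy. Its *spine* is the run with outcomes $\omega$ in which all coins fail. Let $\sigma_j$ be the vector whose key opens first at level $j$ on the spine. A step of the spine is a *fault* if it does one of the following:

1. It performs a level-$j$ coin while a coin of a lower level is unperformed.
2. It performs a level-$j$ coin while no level-$j$ key is open.
3. It determines the later of $\sigma_j$ and $\sigma_{j+1}$, and these differ.
4. It performs the $h$th block experiment, or opens a level-$K$ key, while no level-0 key is open.

Condition on a prefix of the spine whose next step is the first fault. This fixes only the coordinates of $\omega$ read so far. The actual run takes the same steps, including the fault, whenever the coins preceding the fault all fail. We claim that the conditional expected waste is at least $1/32$.

*Type 1.* Let $i<j$ be the lowest level with an unperformed coin. At most $2i+1$ coins precede the fault. With probability at least $4^{-(i+1)}$, they all fail and the next level-$i$ bit of $u$ is a success. Then $J=i$, and the level-$j$ coin is wasted at cost $4^j\ge4^{i+1}$.

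*Type 2, but not type 1.* Exactly $2j$ coins precede the fault. With probability $4^{-j}/2$, they all fail and this coin succeeds, so that $J=j$. The run must later open a level-$j$ key. With conditional probability $1/2$, the challenge of the first such key names the other coin. In that case either the other coin is performed and wasted, or ($*$) applies. The expected waste is at least $(4^{-j}/4)(4^j/8)=1/32$.

*Type 3.* No coin above level $j$ precedes the fault, since otherwise both keys would already be open. So the run reaches the fault with probability at least $4^{-(j+1)}$. The witness's vector differs from at least one of $\sigma_j$ and $\sigma_{j+1}$. By ($*$), the waste is at least $4^j/8$.

*Type 4.* No coin precedes the fault. With probability $3/4$ we have $J=0<K$, and then the waste is at least $\min(1,4^K/4)=1$.

This proves the claim.

*Spines without faults.* On such a spine, $\sigma_0=\dots=\sigma_K$. Call $\omega$ *lucky* if its spine has no fault and $\sigma_0$ passes. If there is no fault and $\sigma_0$ does not pass, the spine either pays the penalty or uses a different vector in its witness. It then wastes at least $4^K/8$, and the actual run follows it with probability $4^{-K}$.

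The cases considered partition the unlucky values of $\omega$. Therefore
$$C_p(\Theta)\ge\tfrac52K+2+\tfrac1{32}\left(1-\Pr\nolimits_\omega[\text{lucky}]\right).\tag{A.5}$$

On a spine without faults, $\sigma_0$ is determined before any coin is performed, before $h$ block experiments are performed, and before any level-$K$ key opens. Apply Lemma 7 to the procedure that runs $\Theta$ and names $\sigma_0$ if it is determined this early. It shows that $\Pr_\omega[\text{lucky}]$ has mean at most $3/256$ over $s$ and the learner's output. By Markov's inequality, it is at most $1/2$ with probability at least $1-6/256>9/10$. Now apply (A.5). □

**Proof of Theorem 3.** *Upper bounds.* We always have $C_p(\Theta)\ge V_p$. So Lemma 5 and Markov's inequality show that, with probability at least $\frac9{10}\cdot\frac34>\frac23$, the excess $C_p(\Theta)-V_p$ is at most four times the bound that the lemma gives on its mean.

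For (b), take $\Lambda=e^{40/\varepsilon}$, and take the least $N$ for which the last factor in Lemma 5 is at most $1+\varepsilon/40$. The product of the three factors is then at most $(1+\varepsilon/40)^3\le1+\varepsilon/4$.

For (a), take $\Lambda=e^{40}$, and take the least $N$ for which the last factor is at most $1+(r-1)/40$. The product is then at most $1+(r-1)/4$. In both cases $2N$ satisfies the stated bound.

*Lower bound in (a).* Take $K=0$, let $D$ be the least power of two with $D\ge8r$, and put $B=D\lambda/\eta$. Then $h=Dm$. Performing the key of $s$, its block, and the penalty if necessary shows that $V_p\le2+D\lambda^{-2}\le3$.

While the cost is at most $D$, at most $h$ block experiments have been performed. Moreover, fewer than $8D$ keys are open, because $8D$ open keys would contain at least
$$8D\cdot\frac\ell4-\binom{8D}2\frac\ell{64D}>D\ell$$
performed experiments.

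A complete run of cost at most $D$ cannot include the penalty, so one of the vectors whose keys it opens must pass. For each $i\le8D$, apply Lemma 7 to the $i$th key opened within this cost. For uniform $s$ and at most $(8\lambda\eta)^{-2}$ samples, this gives
$$\Pr[\text{the run costs at most }D]\le\frac{24D}\lambda<\frac1{10}.\tag{A.6}$$

If $C_p(\Theta)\le rV_p\le D/2$, then the run costs at most $D$ with conditional probability at least $1/2$. So the learner succeeds with probability at most $1/5$ on average over $s$, and hence for some $s$. This argument also applies to randomized strategies.

The structure has $O(r^7\eta^{-3})$ experiments. Choosing the smallest admissible $\eta$ for which it has at most $n$ gives
$$M(n,r)=\Omega\big(r^{-2}(n/r^7)^{2/3}\big)=\Omega(n^{2/3}/r^7).$$
If no $\eta\le1/4$ fits, then $n=O(r^7)$, and the claimed bound is zero for small enough $a_1$.

*Lower bound in (b).* In Lemma 8 we have $\lambda=256$, and the ratio of the two bounds exceeds $1+1/(300K)$. The structure has at most $a_0K4^{-K}\eta^{-3}$ experiments, for an absolute constant $a_0$.

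Let $K$ be the largest positive integer satisfying
$$K\le\frac1{300\varepsilon}\qquad\text{and}\qquad a_0K16^K\le n.$$
If there is none, then either $n$ is bounded, or $\varepsilon>1/300$ and the claim follows from (a) with $r=2$.

Otherwise, let $\eta$ be the smallest power of two with $a_0K4^{-K}\eta^{-3}\le n$. The value $4^{-K}$ qualifies, so $\eta\le4^{-K}$ and $B\ge1$. Lemma 8 now gives
$$M(n,1+\varepsilon)\ge(8\lambda\eta)^{-2}=\Omega\big((n4^K/K)^{2/3}\big).$$
If $K=\lfloor1/(300\varepsilon)\rfloor$, this is $\Omega(n^{2/3}e^{a_1/\varepsilon})$ for small enough $a_1$. If not, maximality of $K$ gives $4^K=\Omega(\sqrt{n/K})$, so the bound is $\Omega(n/K)=\Omega(n/\log n)$. □

**Proof of Theorem 9.** We may assume $r\ge2$.

(a) Take the structure $G$ used in Theorem 3(a), for ratio $4r+1$. Let $\nu$ be its number of experiments. Its total cost is $a+B+D\le\nu$, and $V_p\ge2$.

Give each $e_i$ a further $w=\lceil4\log_2\nu\rceil$ fair experiments, called *receipts*, each costing $c_i$. Define $f=1$ if and only if the results of those $e_i$ that have a successful receipt are conclusive in $G$. Let $E$ be the event that some $e_i$ has no successful receipt. Then $\Pr[E]\le\nu^{-3}$, so performing everything when $E$ occurs adds at most $(w+1)\nu^{-2}\le V_p$ to any expected cost.

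To evaluate $f$, follow an optimal strategy for $G$. With each experiment, perform its receipts until one succeeds, and perform everything if none does. The optimum for $f$ is therefore at most $4V_p$.

Conversely, a learner for $f$ can be simulated on $G$ by generating all receipts internally. Perform $e_i$ when the simulated strategy first performs $e_i$ or one of its receipts. This costs no more than the simulated run.

If that run certifies $f=1$, then $f$ is still 1 when all unperformed receipts are set to fail. So the results obtained in $G$ are conclusive. If it certifies $f=0$, then $E$ has occurred, and we perform everything.

Thus ratio $r$ for $f$ yields a randomized strategy with ratio $4r+1$ for $G$, which requires $\Omega(\nu^{2/3})$ samples. The function $f$ has $O(\nu\log\nu)$ variables, and the claim follows.

(b) Take $K=0$ and $D$ as in Theorem 3(a), but put $B=D\lambda$ and give each block a set-up charge of 1. Then $V_p\le4$, so again $rV_p\le D/2$.

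While the cost is at most $D$, at most $D$ blocks have been touched. When a key opens, its challenge therefore names a touched block with probability at most $D/B=1/\lambda$. On untouched blocks, the first of the three parts in the proof of Lemma 7 vanishes. So the bound $3/\lambda$ still holds for each key opened, and (A.6) follows as before.

For fixed $r$, the structure now has $O(\eta^{-2})$ experiments, while the learner needs more than $(8\lambda\eta)^{-2}$ samples. □
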